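\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The maximum range of the uncertain control gain matrix for linear disturbance rejection in integrator chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

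\begin{abstract}
Consider a nonlinear uncertain system in square integrator chain form, whose control gain matrix varies arbitrarily fast in a compact set. The paper gives a necessary and sufficient condition on this set for some finite-dimensional linear time-invariant controller, of any order, to tolerate it. The condition is that a matrix Riccati equation has a bounded invariant family of convex sets. Whenever it holds, an active disturbance rejection control (ADRC) that combines several standard extended state observers recovers the ideal transient from any bounded set of initial values. For one or two inputs, the condition says that the convex hull of the gains contains no singular matrix. For three inputs, there is a polytope of invertible gains that no such linear controller tolerates. The maximum range is also determined for smooth systems that are not affine in the input. For these systems, every compact convex set of invertible input Jacobians is tolerated.
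\end{abstract}

\section{Introduction}

Keeping a prescribed performance in the presence of uncertainty is a basic task of feedback. Disturbance observer based control \cite{overview}, extended high gain observer based control \cite{FK} and active disturbance rejection control (ADRC) \cite{Han} approach it in the same way: they estimate a total disturbance and cancel it. If the control gain is uncertain, the total disturbance contains the input. The estimate then acts on itself, and raising the observer bandwidth does not weaken this loop.

For a single input, sufficient conditions on the gain are given in \cite{FK,XH}, and an almost necessary and sufficient condition for linear plants in \cite{SJ}. Chen, Huang and Zhao \cite{CHZ} characterize, by a Hurwitz test, the constant scalar gains tolerated by a given extended state observer (ESO). For several inputs, the gain matrix $B$ is usually required to lie in a sector or to be close to a nominal matrix $\bar B$, for instance $\|I-B\bar B^{-1}\|<1$ \cite{BS,WIS,HB}. Low gain integral control requires a contraction property \cite{SP}. The exact PID gain regions of \cite{Zhao} assume that the input Jacobian has a positive definite symmetric part. For families of linear time-invariant (LTI) plants, sufficient conditions for a common controller are found in \cite{Kw,GK}. These results fix either the controller structure or a favorable class of gains, and leave the following question open.

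\emph{Which sets of control gains can be tolerated by some linear disturbance rejection method, and can ADRC tolerate all of them?}

The paper answers this question for square integrator chains of any length, compact sets of gains, noise-free measurements, and finite-dimensional LTI controllers. The main contributions are as follows.

(i). For arbitrarily varying gains, a necessary and sufficient condition is proved for the existence of a stabilizing LTI controller. Under the same condition, an output feedback ADRC with several ESOs recovers the ideal transient semiglobally. Hence no LTI controller has a larger range, even if it measures the whole state.

(ii). For at most two inputs, and for uncertainty confined to one row and one column, the condition reduces to nonsingularity of the convex hull of the gains. For three inputs this reduction fails in general.

(iii). For smooth non-affine systems, the maximum range of the input Jacobian is shown to equal the maximum range of constant gains. It includes every compact convex set of invertible matrices. The steady state property is also obtained.

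Several ingredients have precedents. Parallel ESOs are used in \cite{Tang} for a known gain, and lags spread over many time scales are familiar from fractional-order control \cite{Ou}. Evaluating a controller on the positive real axis goes back to the parity interlacing property \cite{YBL}. The necessity proof uses a Lyapunov norm as in \cite{MP} and the resolvent estimate of Hille--Yosida theory. It is known from \cite{BM} that nonlinear feedback can outperform linear feedback under time-varying uncertainty. Theorem~\ref{thm:gap} shows that uncertainty in a square control gain alone produces this effect.

Section II formulates the problem and the ADRC design. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{plant}
\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=\bar Bu+f,\qquad y=x_1,\qquad t\ge t_0,
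\end{equation}
where $x_i,u,y\in\RR^m$, $X=\col(x_1,\dots,x_n)$ is the state, and $f$ is the total disturbance. The possible control gains form a known compact set $\cB\subset\RR^{m\times m}$, and the nominal gain $\bar B\in\cB$ is invertible. The set of relative gain errors is
\[
\cD=\{B\bar B^{-1}-I:\ B\in\cB\}.
\]
Two classes of uncertainties are treated separately. In both, $\psi$ is a continuous function.

\begin{Assumption}[Arbitrarily varying gain]\label{A1}
$f=g(X,t)+(B(t)-\bar B)u$, where $B(\cdot)$ is measurable with values in $\cB$. The function $g$ is continuous in $X$ and measurable in $t$, and $\|g(X,t)\|\le\psi(X)$.
\end{Assumption}

\begin{Assumption}[Smooth non-affine system]\label{A2}
$f=f(X,u,t)$ is continuously differentiable, and for all $(X,u,t)$,
\[
\bar B+\frac{\partial f}{\partial u}\in\cB,\qquad
\max\Big\{\|f(X,0,t)\|,\Big\|\frac{\partial f}{\partial X}\Big\|,\Big\|\frac{\partial f}{\partial t}\Big\|\Big\}\le\psi(X,u).
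\]
\end{Assumption}

\begin{Remark}
The estimates under Assumption~\ref{A1} use only the values of $B$ and $g$ along a solution. They therefore also hold along absolutely continuous solutions when the gain depends on the state, the input or their past.
\end{Remark}

The state should track $R=\col(r,\dots,r^{(n-1)})$, where $\|r^{(i)}(t)\|\le\eta_r$ for $0\le i\le n+1$. Let $K=[k_1I~\cdots~k_nI]$, where $s^n+k_ns^{n-1}+\dots+k_1$ is Hurwitz, and put
\[
v(X,t)=-K(X-R(t))+r^{(n)}(t).
\]
The ideal trajectory $X^*$ solves $\dot x_i^*=x_{i+1}^*$ for $i<n$ and $\dot x_n^*=v(X^*,t)$, with $X^*(t_0)=X(t_0)$. Its Hurwitz state matrix is denoted by $A_K$.

Fix any Hurwitz polynomial $P(s)=s^{n+1}+\phi_1s^n+\dots+\phi_{n+1}$, such as $(s+1)^{n+1}$. The design uses $N$ standard ESOs with bandwidths $\omega_j=\lambda_j\omega_o$, where $\lambda_1>\dots>\lambda_N=1$ and $\omega_o\ge2$:
\begin{equation}\label{eso}
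\dot{\hat x}_{j,i}=\hat x_{j,i+1}+\phi_i\omega_j^i(y-\hat x_{j,1})\quad(1\le i\le n),\qquad
\dot{\hat f}_j=\phi_{n+1}\omega_j^{n+1}(y-\hat x_{j,1}).
\end{equation}
Here $\hat x_{j,n+1}$ stands for $\hat f_j+\bar Bu$. Let $\hat X_j=\col(\hat x_{j,1},\dots,\hat x_{j,n})$. The disturbance estimates are combined with constant $m\times m$ weights satisfying $W_1+\dots+W_N=I$:
\begin{equation}\label{law}
u=0\quad(t<t_u),\qquad
u=\bar B^{-1}\Big(v(\hat X_1,t)-\sum_{j=1}^NW_j\hat f_j\Big)\quad(t\ge t_u).
\end{equation}
As in \cite{XH,CHZ}, the input is switched on after the peaking of the observers. Let $A_1$ have first column $-\col(\phi_1,\dots,\phi_{n+1})$, ones on the superdiagonal and zeros elsewhere. Let $A_1^\top P_1+P_1A_1=-I$, and set
\[
a=\frac1{2\|P_1\|},\qquad t_u=t_0+\frac{n\ln\omega_o}{a\omega_o}.
\]
For $N=1$, this is the usual linear ADRC. The parameters $(N,W_j,\lambda_j)$ will depend only on $\cD$ and $P$, so $\omega_o$ remains the only parameter tuned for accuracy.

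The design is compared with all finite-dimensional LTI controllers
\begin{equation}\label{lti}
\dot z=A_cz+B_cX,\qquad u=C_cz+D_cX.
\end{equation}
For $r=0$, these include PID control, linear disturbance observers and linear ADRC with arbitrary matrix gains.

\section{Theoretical results}

\subsection{Well-performed condition and transient performance}

The following notion is that of \cite{CHZ}, made uniform over the uncertainties and supplemented by a bound on the input.

\begin{Definition}
The ADRC \eqref{eso}--\eqref{law} is \emph{well-performed} under Assumption~\ref{A1} (or \ref{A2}) if, for all $\psi$ and all positive $\eta_r,\rho_0,\varepsilon$, there is an $\omega_o$ with the following property. For all systems satisfying that assumption, and all initial values of the system and the ESOs of norm at most $\rho_0$, the solutions exist on $[t_0,\infty)$, their inputs have a common bound, and $\sup_{t\ge t_0}\|X(t)-X^*(t)\|\le\varepsilon$.
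\end{Definition}

To motivate the condition, let $\bar B=I$ and $f=Tu$. A partial compensation $u=z-Wf$ gives $f=\cR_W(T)z$, where
\[
\cR_W(T)=(I+TW)^{-1}T
\]
is defined when $I+TW$ is invertible. No compensation corresponds to $W=0$, and full compensation to $W=I$. A controller passes from the first to the second as the time scale becomes slower. At each time scale, variation of the gain can in addition replace the current values of $T$ by their averages.

\begin{Definition}
A \emph{path} is a Lipschitz map $Q:[0,1]\to\RR^{m\times m}$ with $Q(0)=0$ and $Q(1)=I$. A \emph{convex tube} along $Q$ is a uniformly bounded family of convex sets $\cC_\sigma\subset\RR^{m\times m}$, $0\le\sigma\le1$, such that $\cD\subseteq\cC_0$ and
\begin{equation}\label{tube}
\cR_{Q(\tau)-Q(\sigma)}(T)\text{ is defined and belongs to }\cC_\tau\quad\text{whenever }\sigma\le\tau,\ T\in\cC_\sigma .
\end{equation}
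\end{Definition}

As a function of $\tau$, the matrix in \eqref{tube} solves the Riccati equation
\begin{equation}\label{ric}
T'=-TQ'T .
\end{equation}
It escapes to infinity where it first ceases to be defined, since $(I+TW)^{-1}=I-\cR_W(T)W$. Thus \eqref{tube} says that the tube is invariant under \eqref{ric}. The main result can now be stated.

\begin{Theorem}\label{thm:main}
For the system \eqref{plant} with Assumption~\ref{A1}, the following statements are equivalent.

(S1). There is a convex tube along some path.

(S2). There are $(N,W_j,\lambda_j)$ for which the ADRC \eqref{eso}--\eqref{law} is well-performed.

(S3). Some controller \eqref{lti} makes the closed loop with $g=0$ exponentially stable, uniformly over all measurable $B(\cdot)$ with values in $\cB$.

Moreover, under (S1) the ADRC can be chosen so that
\begin{equation}\label{rate}
\sup_{t\ge t_0}\|X(t)-X^*(t)\|\le\eta\,\frac{\ln\omega_o}{\omega_o}\qquad\text{for all }\omega_o\ge\omega_o^*,
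\end{equation}
where $\eta$ and $\omega_o^*$ depend only on $(\cB,\bar B,P,K,\psi,\eta_r,\rho_0)$.
\end{Theorem}

\begin{Remark}\label{rem:n}
(S1) does not involve $n$, $P$ or $K$, and (S3) does not involve $\bar B$. The maximum range is therefore independent of all of them. In particular, if some matrix $S$ makes $\dot x=-B(t)Sx$ uniformly exponentially stable, then (S2) holds for every $n$. This covers the norm condition and the positive definiteness condition recalled in Section I.
\end{Remark}

Taking $\sigma=0$ and $\tau=1$ in \eqref{tube} shows that every matrix in $\conv\cB$ must be invertible. In two cases nothing more is needed.

\begin{Corollary}\label{cor}
Suppose that (a) $m\le2$, or (b) every matrix in $\cD$ vanishes outside its last row and last column. Then (S1)--(S3) hold if and only if every matrix in $\conv\cB$ is invertible.
\end{Corollary}

In general, averaging at the intermediate time scales imposes a further restriction.

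\begin{Theorem}\label{thm:gap}
For $m=3$, there is a convex polytope $\cB$ of invertible matrices for which (S1)--(S3) fail for every $n$.
\end{Theorem}

\begin{Remark}
This limitation is due to the class \eqref{lti}. For $n=1$, let $\pi(x)$ be the point of least norm in $\{B^\top x:B\in\cB\}$. The nonlinear feedback $u=-\pi(x)$ gives $x^\top Bu\le-\|\pi(x)\|^2\le-c\|x\|^2$ with $c>0$, so it stabilizes the same polytope.
\end{Remark}

\subsection{Well-performed condition for smooth non-affine systems}

Under Assumption~\ref{A2}, the Jacobian depends on $u$, so it can still vary on the time scale of the observers. Nevertheless, the requirement of convexity disappears.

\begin{Theorem}\label{thm:smooth}
For the system \eqref{plant} with Assumption~\ref{A2}, the following statements are equivalent.

(S1$'$). There is a path with $\det(I+\Delta Q(\sigma))\ne0$ for all $\Delta\in\cD$ and $\sigma\in[0,1]$.

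(S2$'$). There are $(N,W_j,\lambda_j)$ for which the ADRC \eqref{eso}--\eqref{law} is well-performed.

(S3$'$). Some controller \eqref{lti} exponentially stabilizes $y^{(n)}=Bu$ for every constant $B\in\cB$.

Moreover, under (S1$'$), the choice
\begin{equation}\label{choice}
W_j=Q(j/N)-Q((j-1)/N),\qquad \lambda_j=4^{N-j}
\end{equation}
is well-performed for each sufficiently large $N$, and satisfies a bound of the form \eqref{rate}.
\end{Theorem}

\begin{Remark}\label{rem:convex}
The path $Q(\sigma)=\sigma I$ satisfies (S1$'$) exactly when no $B\bar B^{-1}$ has an eigenvalue in $(-\infty,0]$. Then \eqref{law} uses the arithmetic mean of the estimates. This applies to every compact convex set of invertible matrices, for every $m$. Conversely, if $w^\top B=0$ for some $w\ne0$ and $B\in\cB$, no input acts on $w^\top y$. For convex $\cB$ under Assumption~\ref{A2}, the ADRC therefore reaches the limit of every control method.
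\end{Remark}

\subsection{Steady state property}

\begin{Theorem}\label{thm:steady}
Let Assumption~\ref{A2} and (S1$'$) hold, and use the design \eqref{choice} with $N$ as in Theorem~\ref{thm:smooth}. Suppose that $f=f_0(X,u)+d(t)$, that $d(t)$ converges, and that $r^{(i)}(t)\to0$ for $1\le i\le n+1$. Then, for initial values of norm at most $\rho_0$ and all sufficiently large $\omega_o$,
\[
X-R\to0,\qquad X-\hat X_j\to0,\qquad f-\hat f_j\to0\qquad(1\le j\le N)\quad\text{as }t\to\infty.
\]
\end{Theorem}

\section{Examples}

\begin{Example}[Scalar gain]
For $m=1$, both maximum ranges consist of all compact sets with $b/\bar b>0$. For comparison, one ESO with $n=2$ and $P(s)=(s+1)^3$ tolerates constant gains only for $0<b/\bar b<9$ \cite{CHZ}. Several such ESOs tolerate any compact positive range, even under arbitrary switching.
\end{Example}

\begin{Example}[Known signs]
Let $\cB$ consist of the matrices $\left[\begin{smallmatrix}b_1&b_2\\-b_3&b_4\end{smallmatrix}\right]$ with all $b_i\in[\epsilon,1]$. By Corollary~\ref{cor}, arbitrary variation is tolerated for every $\epsilon\in(0,1]$.

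For small $\epsilon$, however, no $S$ makes $BS+S^\top B^\top$ positive definite on $\cB$. Otherwise, normalizing $S$ and letting $\epsilon\to0$ would give an $S\ne0$ for which this matrix is positive semidefinite when one $b_i$ is $1$ and the others are $0$. Each of these four cases forces a different entry of $S$ to vanish. In particular, no nominal gain satisfies $\|I-B\bar B^{-1}\|<1$ on $\cB$ in the spectral norm.
\end{Example}

\begin{Example}[Misaligned actuators]
Let $\cB$ consist of the planar rotations through angles $|\theta|\le\theta_0$, where $\theta_0\le\pi$. Under Assumption~\ref{A1}, the exact range is $\theta_0<\pi/2$, by Corollary~\ref{cor}. Under Assumption~\ref{A2}, it is $\theta_0<\pi$. Sufficiency follows from Remark~\ref{rem:convex}. For $\theta_0=\pi$, the matrices $I+\Delta Q(\sigma)$ would contract the circle of rotations within the invertible matrices, which is impossible.

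One ESO does not reach the second range. For $N=1$ and constant $B$, the fast closed-loop poles divided by $\omega_o$ tend to the roots $s_i$ of $P(s)+(\mu-1)\phi_{n+1}$, where $\mu$ runs over the eigenvalues of $B\bar B^{-1}$. Since $-\sum_i1/s_i=\phi_n/(\mu\phi_{n+1})$, the loop is unstable for large $\omega_o$ if $\operatorname{Re}\mu<0$. This occurs for some $B$ whenever $\theta_0>\pi/2$.
\end{Example}

\section{Conclusion}

For square integrator chains and compact sets of gains, the maximum range over all finite-dimensional LTI controllers has been characterized, both for arbitrarily varying gains and for smooth non-affine systems. In both cases an ADRC with several standard ESOs attains it. The conditions are explicit in the cases of Corollary~\ref{cor} and Remark~\ref{rem:convex}. In general they require a search over paths, and no finite test is given. The bandwidths constructed may be widely separated, and measurement noise has not been considered.

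\section{Appendix}

Replacing $\bar Bu$ by $u$, we take $\bar B=I$ throughout. In closed-loop estimates, $c$ and the constants in $O(\cdot)$ do not depend on $\omega_o$, on time, or on the particular system and initial values within the given bounds. The matrices $A_1$ and $P_1$ act on blocks of size $m$, and $E_i$ inserts a vector into the $i$th block.

\medskip\noindent{\bf Preliminary estimates.}
Define
\[
\zeta_j=\col\big(\omega_j^n(x_1-\hat x_{j,1}),\dots,\omega_j(x_n-\hat x_{j,n}),\,-\hat f_j\big).
\]
From \eqref{plant} and \eqref{eso},
\begin{equation}\label{zeta}
\dot\zeta_j=\omega_j(A_1\zeta_j+E_nf).
\end{equation}
Hence the transfer function from $f$ to $\hat f_j$ is $G(s/\omega_j)$, where $G(s)=\phi_{n+1}/P(s)$. For $t\ge t_u$,
\begin{equation}\label{track}
\frac{d}{dt}(X-X^*)=A_K(X-X^*)+E_n\Big(K(X-\hat X_1)+\sum_jW_j(f-\hat f_j)\Big),
\end{equation}
and the same equation holds with $R$ in place of $X^*$.

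Before $t_u$ the input is zero. Under either assumption, $f$ and $\dot X$ are then bounded by $c$ while $\|X-X^*\|\le1$. Also $\|\zeta_j(t_0)\|\le c\omega_o^n$ and $\|e^{A_1t}\|\le ce^{-at}$. The choice of $t_u$ thus gives, for large $\omega_o$,
\begin{equation}\label{init}
\sup_{[t_0,t_u]}\|X-X^*\|\le c\,\frac{\ln\omega_o}{\omega_o},\qquad\|\zeta_j(t_u)\|\le c .
\end{equation}

For a stable proper scalar transfer function $H$, let $H_\lambda$ be the convolution operator of $H(s/\lambda)$ on $L^\infty(\RR;\RR^m)$. Its norm is independent of $\lambda$ and is denoted by $\|H\|$. A matrix function is identified with the operator of multiplication by it.

\begin{Lemma}\label{lem}
Under (S1), there are $(N,W_j,\lambda_j)$ and $\Gamma$ with the following property. With $\cQ=\sum_jW_jG_{\lambda_j}$, the operator $I+\Delta\cQ$ has a causal inverse of norm at most $\Gamma$ for every measurable $\Delta:\RR\to\cD$.
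\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{lem}.}
The observers are added one at a time, from fast to slow. The phase lag of each one causes a deviation from \eqref{ric} proportional to the variance of the gain it sees. A small strictly convex term will absorb this deviation.

Write $|\cdot|$ for the Frobenius norm. In this norm, let $M$ bound the tube and let $\Lambda$ be a Lipschitz constant of $Q$. Take $W_j$ as in \eqref{choice}, so that $|W_j|\le h:=\Lambda/N$. Factor
\[
G=LHL,\qquad L(s)=\frac1{s+1},\qquad H(s)=(s+1)^2G(s).
\]
The function $H$ is stable and proper because $n\ge1$. With $\kappa=\|G\|$, define the convex functions
\[
J_j(T)=\dist(T,\cC_{j/N})+\kappa h|T|^2 ,
\]
and the numbers
\[
\epsilon_0=\kappa hM^2,\qquad\epsilon_j=(1+Ch)\epsilon_{j-1}+Ch^2 .
\]
Here $C$ is determined in Step 3. It depends only on $(M,m,P)$, as do the constants in the terms $O(h)$ and $O(h^2)$ below. Since $\epsilon_N\le e^{C\Lambda}(\kappa M^2+C\Lambda)h$, we can fix $N$ such that $\epsilon_N\le1$ and $(M+2)h\|H\|\le1/2$. Then $J_j(T)\le\epsilon_j$ implies $|T|\le M+1$.

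Let $\cQ_j=\sum_{i\le j}W_iG_{\lambda_i}$. We choose the $\lambda_j$ successively so that the following statements hold for $j=0,\dots,N$.

(I). The operator $I+\Delta\cQ_j$ has a causal inverse, bounded uniformly in $\Delta(\cdot)$.

(II). Let $\cT_j=(I+\Delta\cQ_j)^{-1}\Delta$, and let $T_j(\cdot)$ be obtained by applying $\cT_j$ to the columns of the constant matrix $I$. There is an $\ell_j>0$, independent of $\Delta(\cdot)$, such that the mean $\langle T_j\rangle$ over any interval of length $\ell_j$ satisfies $J_j(\langle T_j\rangle)\le\epsilon_j$.

For $j=0$ we have $T_0=\Delta$, and both statements hold because $\cC_0$ is convex. Assume them for $j-1$. Write $\cT=\cT_{j-1}$, $W=W_j$ and $\ell=\ell_{j-1}$. Let $\Theta(t)$ be the mean of $T_{j-1}$ over $[t-\ell,t]$. Then $J_{j-1}(\Theta(t))\le\epsilon_{j-1}$ for all $t$.

\emph{Step 1: averaging.} We claim that
\begin{equation}\label{avg}
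\|L_\lambda(\cT-\Theta)L_\lambda\|\le c_j\lambda ,
\end{equation}
where $c_j$ denotes constants that may depend on the earlier choices, but not on $\lambda$ or $\Delta(\cdot)$.

Let $z=L_\lambda w$ with $\|w\|_\infty\le1$. Then $\|z\|_\infty\le1$ and $\|\dot z\|_\infty\le2\lambda$. For each scalar component $z_i$, the commutators satisfy
\[
[\cT,z_i]=-\cT[\cQ_{j-1},z_i]\cT .
\]
The kernel of $\cQ_{j-1}$ has a finite first absolute moment, so $\|[\cQ_{j-1},z_i]\|\le c_j\lambda$. Applying $[\cT,z_i]$ to the $i$th constant unit vector and summing over $i$ gives $\|\cT z-T_{j-1}z\|_\infty\le c_j\lambda$.

Next, $T_{j-1}-\Theta=\dot Y$ for the uniformly bounded function
\[
Y(t)=\int_{t-\ell}^t\Big(1-\frac{t-s}{\ell}\Big)T_{j-1}(s)\,ds .
\]
Therefore $L_\lambda(\dot Yz)=\lambda(I-L_\lambda)(Yz)-L_\lambda(Y\dot z)$ has norm at most $c_j\lambda$. This proves \eqref{avg}.

\emph{Step 2: proof of (I).} Fix $\lambda=\lambda_j$, smaller than the preceding bandwidths, with $c_j\lambda\le h^2$. Put $\cM=L_\lambda\cT L_\lambda$. Then $\|\cM\|\le M+2$, so $I+\cM WH_\lambda$ has a causal inverse of norm at most $2$, given by the Neumann series. The identity $(I+qp)^{-1}=I-q(I+pq)^{-1}p$, with $p=L_\lambda$ and $q=\cT L_\lambda WH_\lambda$, shows that $I+\cT WG_\lambda$ has a uniformly bounded causal inverse. Statement (I) follows from
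\[
I+\Delta\cQ_j=(I+\Delta\cQ_{j-1})(I+\cT WG_\lambda).
\]

\emph{Step 3: proof of (II).} The last factorization gives $T_j=\cT(I-WG_\lambda T_j)$. Since $L_\lambda$ fixes constants, $U=L_\lambda T_j$ satisfies $U=\cM(I-WH_\lambda U)$. Substituting this equation into itself and using \eqref{avg},
\begin{equation}\label{expand}
L_\lambda T_j=L_\lambda\big(\Theta-\Theta W(G_\lambda\Theta)\big)+O(h^2).
\end{equation}

Let $\langle\cdot\rangle$ be the mean over an interval of length $\ell_j$, and put
\[
\bar\Theta=\langle\Theta\rangle,\qquad\tilde\Theta=\Theta-\bar\Theta,\qquad\vartheta=\langle|\tilde\Theta|^2\rangle .
\]
A time shift by $s$ changes the mean of a bounded function $w$ by at most $2|s|\,\|w\|_\infty/\ell_j$. So $L_\lambda$ and $G_\lambda$ preserve the means below up to errors $o(1)$ as $\ell_j\to\infty$, uniformly in the interval and in $\Delta(\cdot)$. For the same reason, the inequality $2|\tilde\Theta(t)||\tilde\Theta(t-s)|\le|\tilde\Theta(t)|^2+|\tilde\Theta(t-s)|^2$ gives
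\[
|\langle\tilde\Theta W(G_\lambda\tilde\Theta)\rangle|\le\kappa h\vartheta+o(1).
\]
Moreover,
\[
\langle\Theta W(G_\lambda\Theta)\rangle=\bar\Theta W\bar\Theta+\langle\tilde\Theta W(G_\lambda\tilde\Theta)\rangle+o(1),\qquad
\cR_W(\bar\Theta)=\bar\Theta-\bar\Theta W\bar\Theta+O(h^2).
\]
Fix $\ell_j$ so large that the $o(1)$ terms are at most $h^2$. Taking means in \eqref{expand} yields
\begin{equation}\label{dev}
|\langle T_j\rangle-\cR_W(\bar\Theta)|\le\kappa h\vartheta+O(h^2).
\end{equation}
On the other hand, the distance to a convex set is convex, and $\langle|\Theta|^2\rangle=|\bar\Theta|^2+\vartheta$. Jensen's inequality thus gives
\begin{equation}\label{jensen}
J_{j-1}(\bar\Theta)+\kappa h\vartheta\le\langle J_{j-1}(\Theta)\rangle\le\epsilon_{j-1}.
\end{equation}

The map $\cR_W$ sends $\cC_{(j-1)/N}$ into $\cC_{j/N}$. Its Lipschitz constant on $|T|\le M+1$ is $1+O(h)$, because
\[
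\cR_W(T)-\cR_W(S)=(I+TW)^{-1}(T-S)(I+WS)^{-1}.
\]
Also $|\langle T_j\rangle-\bar\Theta|=O(h)$ by \eqref{dev}. Hence \eqref{dev} and \eqref{jensen} give, with $C$ depending only on $(M,m,P)$,
\begin{align*}
J_j(\langle T_j\rangle)&\le(1+Ch)\dist(\bar\Theta,\cC_{(j-1)/N})+\kappa h\vartheta+\kappa h|\bar\Theta|^2+Ch^2\\
&\le(1+Ch)\epsilon_{j-1}+Ch^2=\epsilon_j .
\end{align*}
This completes the induction, and (I) for $j=N$ is the assertion. Rescaling time multiplies all $\lambda_j$ by a common factor without changing $\Gamma$, so we may take $\lambda_N=1$. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}.}

\textbf{Sufficiency $(S1\Rightarrow S2)$:}
Use the parameters of Lemma~\ref{lem}. By time scaling, the lemma also holds for $\cQ=\sum_jW_jG_{\omega_j}$, with the same $\Gamma$. Consider an interval $[t_u,t_1]$ on which $\|X-X^*\|\le1$. Let $\bar f$ be the essential supremum of $\|f\|$ on it, and extend $f$ by zero outside it. By \eqref{zeta} and \eqref{init}, $\|\zeta_j\|\le c(1+\bar f)$ on this interval. Hence
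\[
u=-\cQ f+w,\qquad\|w\|\le c+c\bar f/\omega_o ,
\]
where $w$ collects $v(\hat X_1,t)$ and the free responses of \eqref{zeta} from time $t_u$. With $\Delta(t)=B(t)-I$, we obtain $(I+\Delta\cQ)f=g+\Delta w$ on $[t_u,t_1]$. Causality of the inverse gives $\bar f\le\Gamma(c+c\bar f/\omega_o)$. For large $\omega_o$, the signals $f$, $\zeta_j$ and $u$ are therefore bounded by $c$.

The last two block rows of \eqref{zeta} give
\[
f-\hat f_j=\frac1{\omega_j}\frac d{dt}\Big(\zeta_{j,n}-\frac{\phi_n}{\phi_{n+1}}\zeta_{j,n+1}\Big).
\]
So the forcing term of \eqref{track} is the sum of a function of size $O(1/\omega_o)$ and the derivative of such a function. Variation of constants, integration by parts and \eqref{init} give $\|X-X^*\|\le c\ln\omega_o/\omega_o$ on $[t_u,t_1]$. For large $\omega_o$ this is less than $1/2$. Thus $\|X-X^*\|$ never reaches $1$, the solution is bounded and global, and \eqref{rate} holds.

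\textbf{From performance to stability $(S2\Rightarrow S3)$:}
Let $r=0$ and $\psi=1$, and take an $\omega_o$ provided by (S2). After $t_u$, the ADRC is of the form \eqref{lti}. For any controller of that form, the closed loop with state $\chi=\col(X,z)$ can be written as
\begin{equation}\label{cl}
\dot\chi=A_0\chi+B_0f,\qquad u=C_0\chi,\qquad f=\Delta(t)u+g .
\end{equation}
For the ADRC, $A_0$ is Hurwitz by \eqref{zeta} and \eqref{track}. Shift $t_u$ to $0$, and let $\mathcal G_\alpha$ be convolution with $C_0e^{(A_0+\alpha I)t}B_0$.

Apply (S2) with zero initial values and disturbances $g(t)$ that vanish before $t_u$. The common bound on $u$ shows that $(I-\Delta\mathcal G_0)^{-1}$ is bounded on $L^\infty[0,\infty)$, uniformly in $\Delta(\cdot)$. Now let $g=0$ and let $\chi(0)$ be arbitrary. Then $f_\alpha=e^{\alpha t}f$ satisfies
\[
(I-\Delta\mathcal G_0)f_\alpha=\Delta C_0e^{(A_0+\alpha I)t}\chi(0)+\Delta(\mathcal G_\alpha-\mathcal G_0)f_\alpha .
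\]
Since $\|\mathcal G_\alpha-\mathcal G_0\|\to0$ as $\alpha\to0$, taking suprema over finite intervals bounds $f_\alpha$ by a fixed multiple of $\|\chi(0)\|$ for small $\alpha>0$. Together with \eqref{cl}, this gives (S3).

\textbf{Necessity $(S3\Rightarrow S1)$:}
Write the closed loop as \eqref{cl} with $g=0$, and let $\alpha>0$ be its uniform decay rate. Since $0\in\cD$, the matrix $A_0$ is Hurwitz. Let $\|\chi_0\|_*$ be the supremum of $e^{\alpha t}\|\chi(t)\|$ over all $t\ge0$ and all solutions with $\chi(0)=\chi_0$. This is a norm. Concatenating gain signals shows that
\[
\|e^{(A_0+B_0\Delta C_0)t}\|_*\le e^{-\alpha t}
\]
for constant $\Delta\in\cD$. The Lie product formula extends this to $\Delta\in\conv\cD$. Taking Laplace transforms,
\begin{equation}\label{HY}
\|(sI-A_0-B_0\Delta C_0)^{-1}\|_*\le\frac1{s+\alpha},\qquad s\ge0,\quad\Delta\in\conv\cD .
\end{equation}

Put $\Phi_s=(sI-A_0)^{-1}$ and $q(s)=-C_0\Phi_sB_0$. Then $q(\infty)=0$. For constant $f$, the equilibrium $\chi=\Phi_0B_0f$ has $\dot x_n=u+f=0$, so $q(0)=I$. Hence $Q(\sigma)=q(1/\sigma-1)$ is rational without poles in $[0,1]$, and it is a path.

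Define the \emph{affine} map
\[
Z_s(T)=\Phi_s+\Phi_sB_0TC_0\Phi_s .
\]
The determinant lemma and the Woodbury formula give
\begin{align}
\det(sI-A_0-B_0\Delta C_0)&=\det(sI-A_0)\det(I+\Delta q(s)),\label{det}\\
(sI-A_0-B_0\Delta C_0)^{-1}&=Z_s(\cR_{q(s)}(\Delta)).\label{wood}
\end{align}
Set $\mathcal E_0=\conv\cD$ and, for $0<\sigma\le1$ and $s=1/\sigma-1$,
\[
\mathcal E_\sigma=\{T:\ \|Z_s(T)\|_*\le1/(s+\alpha)\}.
\]
These sets are convex. By \eqref{HY}--\eqref{wood}, they satisfy \eqref{tube} for $\sigma=0$.

For $\sigma>0$, let $T\in\mathcal E_\sigma$ and $0\le s'<s$. Put $\beta=s-s'$ and $W=q(s')-q(s)=-\beta C_0\Phi_s\Phi_{s'}B_0$. We have
\[
I-\beta Z_s(T)=(I-\beta\Phi_s)(I-\beta\Phi_{s'}B_0TC_0\Phi_s).
\]
The left side is invertible because $\beta\|Z_s(T)\|_*<1$. The last factor has determinant $\det(I+TW)$, so $\cR_W(T)$ is defined. Furthermore,
\begin{equation}\label{res}
Z_{s'}(\cR_W(T))=(I-\beta Z_s(T))^{-1}Z_s(T).
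\end{equation}
Indeed, every $T$ near zero equals $\cR_{q(s)}(\Delta)$ for some matrix $\Delta$ near zero. In that case $\cR_W(T)=\cR_{q(s')}(\Delta)$, and \eqref{res} is the resolvent identity by \eqref{wood}. Both sides are rational in $T$, so they agree wherever they are defined. For $T\in\mathcal E_\sigma$, \eqref{res} gives
\[
\|Z_{s'}(\cR_W(T))\|_*\le\frac{1/(s+\alpha)}{1-\beta/(s+\alpha)}=\frac1{s'+\alpha}.
\]
Thus the sets $\mathcal E_\sigma$ satisfy \eqref{tube}.

It remains to obtain a uniform bound. Since $q(0)=I$, the matrix $B_0$ is injective and $C_0$ is surjective. So the $\mathcal E_\sigma$ are uniformly bounded on $[\sigma_0,1]$ for every $\sigma_0>0$. Let $M>0$ bound $\cD$, let $\Lambda$ be a Lipschitz constant of $Q$, and take $\sigma_0=\min\{1,1/(2M\Lambda)\}$. Define
\[
\cC_\sigma=\Big\{T\in\mathcal E_\sigma:\|T\|\le\frac M{1-M\Lambda\sigma}\Big\}\quad(\sigma\le\sigma_0),\qquad\cC_\sigma=\mathcal E_\sigma\quad(\sigma>\sigma_0).
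\]
The additional bound is preserved because $\|\cR_W(T)\|\le\|T\|/(1-\|T\|\|W\|)$. These sets form a convex tube. \hfill$\square$

\medskip\noindent{\bf Proof of Corollary~\ref{cor}.}
Necessity was noted before the statement. Assume that all matrices in $\conv\cB$ are invertible.

(a). By Remark~\ref{rem:n}, it suffices to stabilize $\dot x=B(t)u$ by linear static feedback. For $m=1$, take $u=-x$. For $m=2$, the first columns of the matrices in $\conv\cB$ form a compact convex set that misses $0$. By separation, there is an invertible $S$ such that $(b_{ik})=SB$ satisfies $b_{11}>0$ and $\det(SB)>0$ on $\conv\cB$. Take $u=-\diag(1,\epsilon)Sx$, so that $\dot u=-\diag(1,\epsilon)SB(t)u$.

Choose $p_0>0$ with $b_{11}p_0\ge2|b_{12}|$ on $\cB$. Where $|u_1|\ge p_0|u_2|$, we have $\frac d{dt}|u_1|\le-b_{11}|u_1|/2$ and $|\dot u_2|\le c\epsilon|u_1|$. For small $\epsilon$, the cone $|u_1|\le p_0|u_2|$ is thus invariant, and solutions decay exponentially while outside it.

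Inside the cone, put $p=u_1/u_2$ and $\col(w_1,w_2)=SB\col(p,1)$. If $w_1=0$, then $w_2=\det(SB)/b_{11}>0$. For fixed $p$, the compact convex set of these vectors, with $B\in\conv\cB$, therefore misses the ray $\{w_1=0,\ w_2\le0\}$. Separation gives a number $\mu$ with $w_2+\mu w_1>0$ on this set. By a partition of unity, there is a continuous $\mu(p)$ with $w_2+\mu(p)w_1\ge c_0>0$ for $|p|\le p_0$. Since $\dot p=-w_1+\epsilon pw_2$,
\[
\frac d{dt}\Big(\ln|u_2|+\epsilon\int_0^p\mu\Big)=-\epsilon(w_2+\mu w_1)+O(\epsilon^2)\le-\frac{\epsilon c_0}2
\]
for small $\epsilon$. This gives uniform exponential stability.

(b). Write $(\xi,\zeta,d)$ for $\left[\begin{smallmatrix}0&\xi\\ \zeta^\top&d\end{smallmatrix}\right]$. We use a path with two legs, each parameterized by $[0,1]$.

On the first leg, $Q=\diag(\sigma I,0)$, and the flow of \eqref{ric} is $p_\sigma(\xi,\zeta,d)=(\xi,\zeta,d-\sigma\zeta^\top\xi)$. Put $\cC_\sigma=\conv p_\sigma(\conv\cD)$. For $\tau>\sigma$, the flow takes a convex combination $\sum_i\alpha_ip_\sigma(\Delta_i)$ to
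\[
\frac\sigma\tau\sum_i\alpha_ip_\tau(\Delta_i)+\Big(1-\frac\sigma\tau\Big)p_\tau\Big(\sum_i\alpha_i\Delta_i\Big)\in\cC_\tau .
\]
On $\conv\cD$ we have $1+d-\zeta^\top\xi=\det(I+\Delta)\ge\epsilon$ for some $\epsilon\in(0,1]$. So all $T\in\cC_1$ satisfy $T_{mm}\ge\epsilon-1$.

On the second leg, $Q=\diag(I,\sigma)$, and \eqref{ric} reads $T'=-Tee^\top T$, where $e$ is the last unit vector. Let $M\ge1/\epsilon$ bound $\cC_1$. The inequalities
\[
-\frac{1-\epsilon}{1-(1-\epsilon)\sigma}\le T_{mm}\le M,\qquad
\|Te\|,\ \|T^\top e\|\le M\exp(M\sigma),\qquad
\|T\|\le M+\sigma M^2\exp(2M)
\]
define bounded convex sets, the first of which contains $\cC_1$. They are invariant because $T_{mm}'=-T_{mm}^2$, $(Te)'=-T_{mm}Te$ and $(T^\top e)'=-T_{mm}T^\top e$. Joining the two legs proves (S1). \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:gap}.}

\emph{Step 1: a convex cone of invertible matrices.} Let $e_1,e_2,e_3$ be the coordinate vectors, and put $\theta_k=0$ for $k\le3$. Let $e_4,\dots,e_7$ be the vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs, and put $\theta_k=2\pi/3$ for $k\ge4$. Let $O_k(\theta)$ be the rotation through $\theta$ about $e_k$, let $O_k=O_k(\theta_k)$, and let $\Pi_k=I-e_ke_k^\top$.

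If $u\ne0$ makes an angle $\varphi\le1/20$ with the line $\RR e_k$, put
\[
\nu(u)=O_k\big(\theta_k\min\{1,2-40\varphi\}\big)u .
\]
Otherwise put $\nu(u)=u$. The map $\nu$ is continuous and homogeneous, and $\|\nu(u)-u\|\le\|u\|/10$. The set
\[
\mathcal O=\{B:\ \nu(u)^\top Bu>0\text{ for all }u\ne0\}
\]
is an open convex cone of invertible matrices, and it contains $I$.

Put $H_k=O_k(\theta_k/2)\Pi_k$. Then
\begin{equation}\label{Hk}
\nu(u)^\top H_ku>0\qquad\text{for }u\notin\RR e_k .
\end{equation}
Indeed, the left side is at least $\|\Pi_ku\|^2/2$, unless $u$ is within angle $1/20$ of one of the other six lines. In that case $\|\Pi_ku\|\ge\|u\|/2$, and the left side is at least $(1/8-1/10)\|u\|^2$.

\emph{Step 2: for every matrix $F\ne0$, there are $k$ and $w\perp e_k$ with $w^\top O_kFw<0$.} Suppose not. Taking the trace on $e_k^\perp$ gives $\tr(\Pi_kO_kF)\ge0$. Let $[e]$ denote the matrix of the cross product with $e$. We have
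\[
\Pi_kO_k=-\tfrac12\Pi_k+\tfrac{\sqrt3}2[e_k]\quad(k\ge4),\qquad\sum_{k\ge4}e_k=0,\qquad\sum_{k\ge4}\Pi_k=\tfrac83I .
\]
Summing over $k\ge4$ gives $\tr F\le0$. The cases $k\le3$ say that $F+F^\top$ is positive semidefinite on each coordinate plane. Hence $F+F^\top=0$, and $F=[p]$ for some vector $p$. The trace inequalities now read $e_k^\top p\le0$ for $k\ge4$. These four vectors span $\RR^3$ and sum to zero, so $p=0$. This contradicts $F\ne0$.

\emph{Step 3: for every $F\ne0$, there are a unit vector $e$, a vector $Y$ and $B_\pm\in\mathcal O$ such that}
\begin{equation}\label{wit}
e\mp FY\ne0,\qquad B_\pm(e\mp FY)=\pm Y .
\end{equation}
Take $k$ and $w$ from Step 2. For $\epsilon,t>0$, put
\[
e=e_k,\qquad Y=tw,\qquad u_\pm=e\mp FY,\qquad p_\pm=O_k^\top(\pm Y-\epsilon H_ku_\pm).
\]
Since $O_ke=e$, $H_ke=0$ and $w\perp e$, we have $p_\pm=O(t)$ and
\[
u_\pm^\top p_\pm=t^2\big(-w^\top O_kFw-\epsilon\cos(\theta_k/2)\|\Pi_kFw\|^2\big).
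\]
Fix $\epsilon$ so small that this is positive. For small $t$, define
\[
D_\pm=\frac{p_\pm u_\pm^\top-u_\pm p_\pm^\top+(u_\pm^\top p_\pm)I}{\|u_\pm\|^2},\qquad B_\pm=\epsilon H_k+O_kD_\pm .
\]
Then $D_\pm u_\pm=p_\pm$, which gives \eqref{wit}. Also $D_\pm=O(t)$, and $D_\pm$ has a positive definite symmetric part.

Within angle $1/40$ of $\RR e_k$ we have $\nu(u)=O_ku$, so $\nu(u)^\top B_\pm u\ge u^\top D_\pm u>0$. On the rest of the unit sphere, the left side of \eqref{Hk} has a positive lower bound. Thus $B_\pm\in\mathcal O$ for small $t$.

\emph{Step 4: the polytope.} For each $F$ with $\|F\|=1$, choose closed cubes in $\mathcal O$ centered at $B_\pm$. For all matrices near $F$, \eqref{wit} holds with the same $e$ and $Y$, after a small rank-one correction of $B_\pm$ within these cubes. Finitely many such neighborhoods cover the sphere $\|F\|=1$. Let $\cB\subset\mathcal O$ be the convex hull of $\bar B=I$ and the corresponding cubes. Then \eqref{wit} can be satisfied with $B_\pm\in\cB$ whenever $\|F\|=1$.

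Suppose that $\cB$ has a convex tube along a path $Q$. The matrix $F(\sigma)=(I-Q(\sigma))^{-1}-I$ starts at zero. It becomes unbounded as $\sigma$ approaches the first point where $I-Q(\sigma)$ is singular, and such a point exists because $Q(1)=I$. So $\|F(\sigma)\|=1$ for some $\sigma$.

Fix this $\sigma$, write $Q=Q(\sigma)$, and take $e,Y,B_\pm$ from \eqref{wit}. Put $u_\pm=e\mp FY$ and $f_\pm=(B_\pm-I)u_\pm=\pm Y-u_\pm$. Since $(I-Q)F=Q$,
\[
u_\pm+Qf_\pm=(I-Q)e .
\]
Hence $T_\pm=\cR_Q(B_\pm-I)\in\cC_\sigma$ maps $(I-Q)e$ to $f_\pm$. The midpoint $T=(T_++T_-)/2$ lies in $\cC_\sigma$ and maps $(I-Q)e$ to $-e$. Therefore $I+T(I-Q)$ is singular, contradicting \eqref{tube} with $\tau=1$. So (S1) fails, and Theorem~\ref{thm:main} completes the proof. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:smooth}.}

\textbf{Sufficiency $(S1'\Rightarrow S2')$:}
By compactness, $\|\cR_{Q(\sigma)}(\Delta)\|\le M$ for some $M$, all $\sigma$ and all $\Delta\in\cD$. Put
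\[
\gamma=\sqrt{\|P_1\|\,\|P_1^{-1}\|},\qquad\delta=\frac a{2\gamma(2+\phi_{n+1})}.
\]
Use \eqref{choice} with $N$ so large that $M\|W_j\|\le\delta$ for all $j$, and write $Q_j=Q(j/N)$.

Hadamard's theorem \cite[Theorem 5.3.10]{OR} states that a $C^1$ map of $\RR^m$ into itself is a diffeomorphism onto $\RR^m$ if its Jacobian is everywhere invertible with a uniformly bounded inverse. So the equation
\[
U+Q_jf(X,U,t)=z
\]
has a unique solution $U_j(X,z,t)$. This function is $C^1$, and $\|U_j\|\le c(\|z\|+\|f(X,0,t)\|)$. Let $F_j(X,z,t)=f(X,U_j,t)$. With $\Delta=\partial f/\partial u\in\cD$, and all derivatives of $f$ evaluated at $(X,U_j,t)$,
\begin{equation}\label{dF}
\frac{\partial F_j}{\partial z}=\cR_{Q_j}(\Delta),\qquad
\frac{\partial F_j}{\partial(X,t)}=(I+\Delta Q_j)^{-1}\frac{\partial f}{\partial(X,t)} .
\end{equation}

For $t\ge t_u$ and $0\le j\le N$, define
\[
z_j=v(X,t)-\sum_{i>j}W_i\hat f_i,\qquad f^j=F_j(X,z_j,t).
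\]
Thus $f^j$ is the value that the total disturbance would take if the first $j$ observers had converged. Let $\xi_j$ be $\zeta_j$ with its last block replaced by $f^j-\hat f_j$. Then
\begin{equation}\label{xi}
\dot\xi_j=\omega_j\big(A_1\xi_j+E_n(f-f^j)\big)+E_{n+1}\dot f^j .
\end{equation}
By uniqueness of $U_{i-1}$,
\[
f^i=F_{i-1}(X,z_i-W_if^i,t),\qquad f^{i-1}=F_{i-1}(X,z_i-W_i\hat f_i,t).
\]
So \eqref{dF} gives $\|f^{i-1}-f^i\|\le\delta\|\xi_i\|$. Since $u=z_0+K(X-\hat X_1)$ and $f^0=f(X,z_0,t)$, it follows that
\begin{equation}\label{ffj}
\|f-f^j\|\le\frac{c\|\xi_1\|}{\omega_1}+\delta\sum_{i\le j}\|\xi_i\| .
\end{equation}

Let $V_j=(\xi_j^\top P_1\xi_j)^{1/2}$ and $V=\sum_j2^jV_j$. By \eqref{init}, $V(t_u)\le\bar V$ for a constant $\bar V$ independent of $\omega_o$. Consider an interval starting at $t_u$ on which $\|X-X^*\|\le1$ and $V\le\bar V+1$. There $z_N=v$ is bounded by $c$, and hence so is $f^N$. Since $\|\hat f_i-f^N\|\le cV$, all $\hat f_i$, $z_j$, $U_j$ and $u$ are bounded by $c$.

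From \eqref{dF} and $\dot{\hat f}_i=\omega_i\phi_{n+1}\xi_{i,1}$,
\[
\|\dot f^j\|\le\delta\phi_{n+1}\sum_{i>j}\omega_i\|\xi_i\|+c\varrho,\qquad
\varrho=\|\dot X\|+\|\dot v\|+\max_i\Big\|\frac{\partial f}{\partial t}(X,U_i,t)\Big\|,
\]
where $\dot v$ is the derivative along the solution. Together with \eqref{xi} and \eqref{ffj}, this bounds the upper Dini derivative:
\[
D^+V_j\le-a\omega_jV_j+\gamma\delta\omega_j\sum_{i\le j}V_i+\gamma\delta\phi_{n+1}\sum_{i>j}\omega_iV_i+c(V+\varrho).
\]
Multiply by $2^j$ and sum. Since $\sum_{j\ge i}2^j\omega_j\le2\cdot2^i\omega_i$ and $\sum_{j<i}2^j\le2^i$, the choice of $\delta$ gives
\begin{equation}\label{V}
D^+V\le-\frac a2\omega_oV+c(V+\varrho).
\end{equation}

By \eqref{ffj}, the forcing term of \eqref{track} is $O(V)$, and $\varrho\le c$ on the interval considered. Therefore
\[
V(t)\le\bar Ve^{-a\omega_o(t-t_u)/2}+c/\omega_o .
\]
Equations \eqref{track} and \eqref{init} now give $\|X-X^*\|\le c\ln\omega_o/\omega_o$. For large $\omega_o$, neither of the two bounds defining the interval can be reached. So the estimates hold for all $t\ge t_u$.

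\textbf{Necessity $(S2'\Rightarrow S3'\Rightarrow S1')$:}
Take $r=0$, zero initial values and $f=\Delta u+g(t)$ with constant $\Delta\in\cD$. Let $\dot g=-g+w$, where $w$ is bounded and continuous, and both $g$ and $w$ vanish before $t_u$. In the notation of \eqref{cl} and \eqref{det}, the transfer function from $w$ to $f$ is $(I+\Delta q(s))^{-1}/(s+1)$. By (S2$'$), it maps every such $w$ to a bounded function. So it has no pole in $\operatorname{Re}s\ge0$. Since $A_0$ is Hurwitz, \eqref{det} shows that $A_0+B_0\Delta C_0$ is Hurwitz, which is (S3$'$).

For any controller satisfying (S3$'$), \eqref{det} shows that the path $Q(\sigma)=q(1/\sigma-1)$ satisfies (S1$'$). \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:steady}.}
Absorb the limit of $d$ into $f_0$, so that $d\to0$. By the preceding proof, $X$ and all $\hat f_i$ are bounded for $t\ge t_u$, uniformly in large $\omega_o$. Repeat the definitions of $U_j$, $f^j$, $\xi_j$ and $V$ with $f_0$ in place of $f$. The right side of \eqref{ffj} gains the term $\|d\|$, and the partial time derivative disappears from $\varrho$.

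Let $A_K^\top P_K+P_KA_K=-I$ and $V_K=((X-R)^\top P_K(X-R))^{1/2}$. By \eqref{track} with $R$ in place of $X^*$, and the assumption on $r$, we have $\varrho\le c(V_K+V)+o(1)$ as $t\to\infty$. For each fixed large $\omega_o$, the derivation of \eqref{V} and equation \eqref{track} then give
\[
D^+V\le-\Big(\frac a2\omega_o-c\Big)V+cV_K+o(1),\qquad
D^+V_K\le-\frac{V_K}{2\|P_K\|}+cV+o(1).
\]
Choose $\mu>2c\|P_K\|$, and then $\omega_o>2c(1+\mu)/a$. For some $c_0>0$,
\[
D^+(V+\mu V_K)\le-c_0(V+\mu V_K)+o(1).
\]
Hence $V\to0$ and $V_K\to0$. The three limits follow from the definition of $\xi_j$ and the modified \eqref{ffj}. \hfill$\square$

\end{document}
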